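\documentclass[onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}

\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\Cat}{\mathrm{Cat}}
\newcommand{\avg}{\frac{1}{N}\sum}

\begin{document}

\title{Discontinuous Phase Transition in Random Language Model\\ with Finitely Many Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Random Language Model is an ensemble of probabilistic context-free grammars with lognormal weights. It has been argued that the model has no phase transition when the number $N$ of nonterminal symbols is finite, and recent approximate theories find transitions only for $N\to\infty$. We prove that a typical individual grammar has a discontinuous phase transition at every sufficiently large finite $N$. When the grammar is cooled, the information that an infinitely deep sentence carries about its starting symbol jumps from exactly zero to order $\ln N$. Averaging over grammars conceals the jump. We determine the limiting critical line, which differs from the previously proposed ones. We also show that the hidden parse tree changes on this line from almost entirely unknowable to almost entirely determined. Finally, we obtain the exact leading term of the Shannon entropy of sentences at all temperatures, and it has a kink on the same line.
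\end{abstract}

\maketitle

\section{Introduction}

A generative grammar builds unboundedly many sentences out of finitely many symbols \cite{Chomsky}. Attaching probabilities to context-free rules gives a probabilistic context-free grammar (PCFG), and drawing these probabilities at random lets us ask what most languages have in common. DeGiuli proposed such an ensemble, the Random Language Model (RLM) \cite{DeGiuli,DeGiuli2}. In simulations its sentences change from noise to structured text as a temperature is lowered, which invites comparison with the way children acquire syntax \cite{Lalegani}.

Whether this change is a phase transition has been disputed. Nakaishi and Hukushima \cite{NH} reduced the proposed order parameter to the leading eigenvector of a transition matrix. They showed that its distribution over grammars is analytic for any finite number $N$ of nonterminal symbols, and they saw no numerical sign of a singularity as $N\to\infty$. They suggested that context-sensitive rules might be needed, and such models have since been studied \cite{NH2,Toji}. More recently, Refs.~\cite{GDG,DeGiuli3} considered the limit $N\to\infty$ with the temperature scaled as $x/\ln N$. Using the random energy model \cite{Derrida} and a semi-annealed approximation, they found that the use of rules freezes at $x=1/8$, and that Gaussian fluctuations break down at $x=1$ and $x=1/2$. These thresholds concern the statistics of hidden symbols and rules, and they are sharp only at infinite $N$. Two questions remain. Can a typical language with finitely many symbols change qualitatively? And where do the observed sentences cease to be noise?

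We answer both questions rigorously. The transition takes place where the entropy of one branching equals the information that one word gives about the symbol that emitted it. When words nearly identify their symbols, this is at $x=1/4$. Above the critical temperature, an infinitely deep sentence has no information at all about its starting symbol. Below it, the sentence identifies that symbol with high probability. The passage between the two is discontinuous at finite $N$, although every rule has positive probability and depends analytically on the temperature.

Our order parameter comes from the reconstruction problem on trees. For specially structured channels, reconstruction is known to be possible even where the second eigenvalue does not predict it, and discontinuous transitions have been found \cite{Mossel,MM,Sly}. The closest result for grammars is due to Sclocchi, Favero, and Wyart \cite{SFW}. By simulations and a mean-field approximation, they found a denoising threshold in the Random Hierarchy Model, whose rules are unambiguous and drawn afresh in each layer. A variant with several tree shapes is studied in Ref.~\cite{Parley}. The difficulty in the RLM is that one asymmetric, heavy-tailed grammar is reused infinitely often, so the messages passed up the tree depend on the weights that act on them. We overcome this with an inequality that holds for all messages at once. Its proof adapts the method of flat sources from randomness extraction \cite{CG}. We also borrow the random coding argument \cite{Shannon}, the concatenation of codes \cite{Forney}, and the idea behind robust reconstruction \cite{JM}.

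Section~\ref{sec_model} defines the model and the order parameter. Section~\ref{sec_analysis} states and proves the three theorems, and explains why they are compatible with the analyticity found in Ref.~\cite{NH}. Section~\ref{sec_conclusion} discusses their scope. Two auxiliary lemmas are proved in the appendices.

\section{Models and order parameter}
\label{sec_model}

\subsection{Probabilistic Context-free Grammar}

There are $N$ nonterminal symbols $A,B,C,\dots$, which we simply call symbols, and $T$ terminal symbols $a$, which we call words. A grammar assigns to each $A$ two probability vectors, the rows $M_A=(M_{ABC})_{B,C}$ and $O_A=(O_{Aa})_a$. A derivation on an ordered binary tree $\Tr$ with $n$ leaves is generated as follows. The root receives a uniformly random starting symbol $\sigma_0$. An internal node with symbol $A$ gives its children the symbols $(B,C)$ with probability $M_{ABC}$. A leaf with symbol $A$ emits the word $a$ with probability $O_{Aa}$. We write $\sigma=(\sigma_v)$ for the symbols and $X$ for the sentence, i.e., the string of the $n$ words.

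The topology $\Tr$ is governed by the emission probability $p$. For $p=0$, it is the complete tree of depth $D$, and $n=2^D$. For $0<p<1$, each node is a leaf with probability $p$, and we condition on the length $n$. Then $\Tr$ is uniform over the binary trees with $n$ leaves, whose number is the Catalan number $\Cat_{n-1}$. In this case $\Tr$ is hidden from the observer.

\subsection{Random Language Model}

Let $g=(g_{ABC},g_{Aa})$ be independent standard Gaussian variables, and set
\begin{equation}
 M_{ABC}=\frac{e^{g_{ABC}/\sqrt{2\epsilon_M}}}{\sum_{B',C'}e^{g_{AB'C'}/\sqrt{2\epsilon_M}}},\qquad
 O_{Aa}=\frac{e^{g_{Aa}/\sqrt{2\epsilon_O}}}{\sum_{a'}e^{g_{Aa'}/\sqrt{2\epsilon_O}}}.
\end{equation}
This is the RLM of Ref.~\cite{NH}, called model P in Ref.~\cite{DeGiuli}. As usual for quenched disorder, $g$ is drawn once and is kept fixed when the temperatures $\epsilon_M,\epsilon_O$ vary. The average over $g$ is denoted by $[\cdots]$. Entropies $H$ and mutual informations $I$ are always computed for a given grammar.

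We fix $t>0$, take $T=\lceil N^t\rceil$, and use the rescaled temperatures of Ref.~\cite{DeGiuli3},
\[
 x=\epsilon_M\ln N,\qquad y=\epsilon_O\ln T .
\]
With $z_+=\max\{z,0\}$, define
\begin{equation}
 h=\Bigl(2-\frac1{4x}\Bigr)_+,\qquad
 \eta=t\min\Bigl\{1,\frac1{4y}\Bigr\},\qquad
 \iota=\min\{1,\eta\}.
\end{equation}
In units of $\ln N$, the entropies of typical rows $M_A$ and $O_A$ are $h$ and $t-\eta$, and $\iota$ plays the role of the information in one word. The equation $h=\iota$ defines the critical line
\begin{equation}
 x_c(y)=\frac{1}{8-4\iota}\in\Bigl(\frac18,\frac14\Bigr].
 \label{eq_line}
\end{equation}

\subsection{Order Parameter}

For $p=0$, let $X^L$ and $X^R$ be the two halves of the sentence. We define
\begin{equation}
 \Phi=\limsup_{D\to\infty}I(\sigma_0;X),\qquad
 J=\limsup_{D\to\infty}I(X^L;X^R).
\end{equation}
These limits are taken at fixed $N$ and for a fixed grammar. The order parameter $\Phi$ measures how much of the initial choice reaches the listener. The quantity $J$ is determined by the distribution of sentences alone.

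\section{Analysis}
\label{sec_analysis}

\subsection{Phase Diagram}

\begin{theorem}[Transition at finite $N$]
\label{thm_finite}
Let $p=0$, and let $\Lambda\subset(1/8,\infty)\times(0,\infty)$ be compact. There is $c_0>0$ with the following property. For every $\delta>0$, with probability over $g$ tending to one as $N\to\infty$, these statements hold simultaneously for all $(x,y)\in\Lambda$.
\begin{itemize}
\item[(a)] If $h\ge\iota+\delta$, then $\Phi=J=0$.
\item[(b)] If $h\le\iota-\delta$, then $\Phi\ge(1-\delta)\ln N$ and $J\ge(1-h-\delta/2)\ln N>0$.
\item[(c)] Either $I(\sigma_0;X)$ decays exponentially in $D$, or it is at least $c_0\ln N$ for every $D$. In particular, $\Phi\notin(0,c_0\ln N)$.
\end{itemize}
\end{theorem}

Consequently, for any $y$ and $\delta>0$ and every large enough finite $N$, most $g$ give a function $x\mapsto\Phi$ with a discontinuity of size at least $c_0\ln N$ within distance $\delta$ of $x_c(y)$. The function $x\mapsto J$ is not analytic on that interval either.

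In the next two theorems, $N$ and $n$ tend to infinity with no condition on their relative size. In particular, $n\to\infty$ may be taken first.

\begin{theorem}[Parsing]
\label{thm_parse}
For $0<p<1$ and $y>0$,
\[
 \lim_{N,n\to\infty}\frac{[H(\Tr\,|\,X)]}{H(\Tr)}=
 \begin{cases}0,&1/8<x<x_c(y),\\ 1,&x>x_c(y).\end{cases}
\]
\end{theorem}

\begin{theorem}[Entropy of sentences]
\label{thm_entropy}
For $0\le p<1$ and all $x,y>0$,
\[
 \lim_{N,n\to\infty}\left[\,\left|\frac{H(X)}{n\ln N}-s\right|\,\right]=0,
 \qquad s=t-\eta+\min\{h,\iota\}.
\]
\end{theorem}

As a function of $x$, the limit $s$ has exactly two singularities. One is the known freezing point $x=1/8$. The other is $x_c(y)$, where the slope drops from $1/(4x_c^2)$ to zero.

In the proofs, $N$ is large and $c>0$ is a constant that may decrease from line to line. An event is \emph{overwhelmingly likely} if it fails with probability smaller than every power of $1/N$. We write $\|\cdot\|$ for the $\ell^1$ norm, $\TV$ for the total variation distance, and $\overline u=\avg_Au_A$. Depths and sizes called bounded do not depend on $N$.

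\subsection{Weights of a Single Symbol}

Each row is the Gibbs measure of a random energy model \cite{Derrida,GDG}. We need its standard properties in the following form, proved in Appendix~\ref{app_row}.

\begin{lemma}
\label{lem_row}
Let $w_j=e^{\beta g_j}/\sum_{i=1}^Ke^{\beta g_i}$, where the $g_j$ are independent standard Gaussians and $\beta^2=2\alpha\ln K$ with $\alpha>0$ fixed. Put $\kappa=(1-\alpha)_+$.
\begin{itemize}
\item[(i)] If $0<\kappa_-<\kappa$, there are i.i.d.\ variables $w^\flat_j=f(g_j)$ with
\[
 0\le w_j^\flat\le K^{-\kappa_-},\qquad [w_j^\flat]\le 1/K,\qquad [\,\|w-w^\flat\|\,]\le K^{-c}.
\]
In particular, the entries of $w$ exceeding $2K^{-\kappa_-}$ have expected total mass at most $K^{-c}$.
\item[(ii)] If $\kappa<\kappa_+<1$, call $j$ \emph{active} when $g_j>\sqrt{2(1-\kappa_+)\ln K}$. This has probability at most $K^{\kappa_+-1}$. It is overwhelmingly likely that at most $2K^{\kappa_+}$ entries are active and that the others have total mass at most $K^{-c}$.
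\item[(iii)] $[H(w)]=(\kappa+o(1))\ln K$. For each $\delta>0$, the bound $H(w)\le(\kappa+\delta)\ln K$ is overwhelmingly likely.
\end{itemize}
\end{lemma}

For $M_A$ we have $K=N^2$, $\alpha=1/(8x)$, and $\kappa=h/2$. For $O_A$ we have $K=T$, $\alpha=1/(4y)$, and $\kappa=1-\eta/t$.

\subsection{Loss of Information in One Layer}

In this subsection $x>1/8$. Fix $0<h_*<h_-<h$. Lemma~\ref{lem_row}(i) gives an array $M^\flat_{ABC}$ with i.i.d.\ entries in $[0,N^{-h_-}]$ of mean at most $N^{-2}$. By Markov's inequality, with probability at least $1-N^{-c}$,
\begin{equation}
 \avg_A\|M_A-M_A^\flat\|\le N^{-c}.
 \label{eq_flat}
\end{equation}
For an integer $1\le\ell\le N$, let
\[
 V_\ell=\{u\in\mathbb R^N:\ 0\le u_A\le N/\ell,\ \overline u\le1\}.
\]
A likelihood vector in $V_\ell$ is, informally, one that leaves at least $\ell$ candidate symbols. Call $(\ell_1,\ell_2)$ \emph{admissible} if $\ell_1,\ell_2\ge N^{1-h_*}$ or if $\ell_2=N$. Put
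\[
 \ell_1*\ell_2=\min\{N,\lfloor\ell_1\ell_2N^{h_*-1}\rfloor\}.
\]

\begin{lemma}
\label{lem_vector}
The following is overwhelmingly likely. For every admissible pair and all $u\in V_{\ell_1}$ and $v\in V_{\ell_2}$, the vector $z_A=\sum_{B,C}M^\flat_{ABC}u_Bv_C$ dominates some $z'\in V_{\ell_1*\ell_2}$ with $\overline{z-z'}\le N^{-c}$. The same holds with the three indices of $M^\flat$ permuted.
\end{lemma}

\begin{proof}
Put $\ell_0=\ell_1*\ell_2$, $R=\ell_1\ell_2N^{h_*-1}$, and $\zeta=N^{-(h_--h_*)/3}$. We claim that
\begin{equation}
 \avg_{A\in L_0}z_A\le\frac{|L_0|}{N}+\zeta
 \qquad\text{whenever }|L_0|\le\ell_0\text{ or }|L_0|=N.
 \label{eq_disc}
\end{equation}
Every element of $V_\ell$ is dominated by a convex combination of the vectors $(N/\ell)\mathbf 1_L$ with $|L|=\ell$. Since $z$ is bilinear in $(u,v)$ with nonnegative coefficients, we may take $u$ and $v$ of this form, with supports $L_1$ and $L_2$.

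The left side of Eq.~(\ref{eq_disc}) is then a sum of independent nonnegative terms, each at most $N^{1-h_-}/(\ell_1\ell_2)=\zeta^3/R$. Its mean is at most $|L_0|/N\le1$. By Bernstein's inequality, Eq.~(\ref{eq_disc}) fails with probability at most $e^{-R/(3\zeta)}$. Admissibility gives $1\le\ell_0,\ell_1\le R$, and either $\ell_2\le R$ or $\ell_2=N$. There are therefore only $e^{\Ord(R\ln N)}$ triples $(L_0,L_1,L_2)$. A union bound over these and over $(\ell_1,\ell_2)$ proves the claim.

Let $L=\{A:z_A>N/\ell_0\}$. Apply Eq.~(\ref{eq_disc}) to $L$ if $|L|\le\ell_0$, and to the set of all symbols otherwise. In both cases,
\[
 \overline{(z-N/\ell_0)_+}=\avg_{A\in L}z_A-\frac{|L|}{\ell_0}\le\zeta .
\]
Since also $\overline z\le1+\zeta$, the vector $z'=\min\{z,N/\ell_0\}/(1+\zeta)$ lies in $V_{\ell_0}$ and satisfies $\overline{z-z'}\le2\zeta$. Permuting the indices does not change the law of $M^\flat$.
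\end{proof}

Taking $u=v=\mathbf 1$ in the permuted statement and using Eq.~(\ref{eq_flat}), we find that the uniform law is nearly stationary:
\begin{equation}
 \avg_{A,B,C}M_{ABC}f_B\le\overline f+N^{-c}\qquad\text{for all }f\in[0,1]^N,
 \label{eq_stat}
\end{equation}
and likewise with $f_C$ in place of $f_B$.

A \emph{channel} $P=(P_A)$ is a family of probability laws on a finite set. Given a reference probability law $Q$ on that set, define
\[
 \lambda_\ell(P|Q)=\min_{u(\omega)\in V_\ell}\ \avg_A\sum_\omega\bigl(P_A(\omega)-u_A(\omega)Q(\omega)\bigr)_+ .
\]
In particular, $\lambda_N(P|Q)=\avg_A\TV(P_A,Q)$. One branching combines channels $P$ and $P'$ into the channel
\[
 (P\circ P')_A=\sum_{B,C}M_{ABC}\,P_B\otimes P'_C .
\]

\begin{lemma}
\label{lem_channel}
With probability at least $1-N^{-c}$,
\begin{equation}
 \lambda_{\ell_1*\ell_2}(P\circ P'|Q\otimes Q')\le\lambda_{\ell_1}(P|Q)+\lambda_{\ell_2}(P'|Q')+N^{-c}
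 \label{eq_key}
\end{equation}
for all admissible pairs, all channels, and all reference laws, including those that depend on the grammar.
\end{lemma}

\begin{proof}
Take minimizers $u$ and $v$ for the two terms on the right. By decreasing them, we may assume $u_BQ\le P_B$ and $v_CQ'\le P'_C$. We make three replacements in $P\circ P'$, measuring each change in $\ell^1$ norm averaged over $A$.

First, replace $P_B$ and $P'_C$ by $u_BQ$ and $v_CQ'$. By Eq.~(\ref{eq_stat}), applied to $f_B=\|P_B-u_BQ\|$ and its analogue, the change is at most $\lambda_{\ell_1}(P|Q)+\lambda_{\ell_2}(P'|Q')+2N^{-c}$. Second, replace $M$ by $M^\flat$. The measures being mixed have mass at most one, so Eq.~(\ref{eq_flat}) bounds the change. The result has the form $z_A(\omega,\omega')Q(\omega)Q'(\omega')$. Third, for each $(\omega,\omega')$, replace $z$ by the vector $z'$ of Lemma~\ref{lem_vector}. This costs at most $N^{-c}$.
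\end{proof}

Let $P^\Tr_A$ be the law of the sentence on the tree $\Tr$ given $\sigma_0=A$, and let $\overline O=\avg_AO_A$. Iterating Eq.~(\ref{eq_key}) shows that sentences above the critical line consist of nearly independent words.

\begin{lemma}
\label{lem_noise}
If $h>\iota$, there is a constant $n_0$ such that, with probability at least $1-N^{-c}$, every tree with $n\ge n_0$ leaves satisfies
\[
 \avg_A\TV\bigl(P^\Tr_A,\overline O^{\otimes n}\bigr)\le nN^{-c}.
\]
\end{lemma}

\begin{proof}
Choose $\iota<\iota_1<\iota_2<\iota_3<h_*<h$ and put $\ell=\lceil N^{1-\iota_3}\rceil$. We first show that $\lambda_\ell(O|\overline O)\le N^{-c}$. Take $u_A(a)=\min\{O_{Aa}/\overline O_a,N/\ell\}$. It suffices to bound the mass, averaged over $A$, of the entries with $O_{Aa}>(N/\ell)\overline O_a$. If $\iota_3\ge1$, then $\ell=1$ and there are no such entries. Otherwise $\iota=\eta$, and each such entry satisfies
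\[
 \overline O_a<N^{\iota_2-\iota_3}/T\qquad\text{or}\qquad O_{Aa}>N^{\iota_2}/(2T).
\]
Entries of the first kind have average mass at most $N^{\iota_2-\iota_3}$. Entries of the second kind do not exist if $\iota_1\ge t$. If $\iota_1<t$, Lemma~\ref{lem_row}(i) with $\kappa_-=1-\iota_1/t$ and Markov's inequality bound their average mass by $N^{-c}$, with probability at least $1-N^{-c}$.

Now assign $\ell$ to every leaf, and assign $\ell_1*\ell_2$ to a node whose children have $\ell_1$ and $\ell_2$. For a node $v$ with value $\ell_v$, write $q_v=\ell_vN^{h_*-1}$. At the leaves, $q_v\ge2N^\gamma$ with $\gamma=(h_*-\iota_3)/2$. Inductively, every pair is admissible and $\ell_1*\ell_2\ge\max\{\ell_1,\ell_2\}$. A parent with $\ell_v<N$ has $q_v\ge q_1q_2/2$. Hence a node above $n$ leaves has either $\ell_v=N$ or $q_v\ge2N^{\gamma n}$. Since $q_v\le N^{h_*}$, the root has $\ell_v=N$ once $n\ge h_*/\gamma$. Apply Eq.~(\ref{eq_key}) at every internal node.
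\end{proof}

The bound of Lemma~\ref{lem_noise} is useless for $n\to\infty$ at fixed $N$, and it only concerns most starting symbols. To reach infinite depth we must also control the rare symbols with atypical rows. The next lemma does this, and is proved in Appendix~\ref{app_mix}.

\begin{lemma}
\label{lem_mix}
If $x>1/8$, there is a constant $r$ such that the following holds with probability at least $1-N^{-c}$. For every $A$ and every node $v$ of depth at least $r$ in any tree, the law of $\sigma_v$ given $\sigma_0=A$ is within $N^{-c}$ of uniform in total variation. For uniform $\sigma_0$, this holds at all depths.
\end{lemma}

\subsection{Competing Derivations}

We next count the derivations that can explain a given sentence. Fix $h<h'<2$ and $0<\eta'<\iota$. Define active rules by Lemma~\ref{lem_row}(ii), with $\kappa_+=h'/2$ for $M$ and $\kappa_+=1-\eta'/t$ for $O$. A rule $A\to BC$ is then active with probability at most $N^{h'-2}$, and a rule $A\to a$ with probability at most $N^{-\eta'}$. A derivation is active if all its rules are active. To make a \emph{hole} at a node means to delete its proper descendants.

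\begin{lemma}
\label{lem_count}
Fix a tree with a bounded number $n$ of leaves. Draw the grammar, and then a derivation on this tree, called the true derivation.
\begin{itemize}
\item[(i)] $[H(\sigma\,|\,X,\sigma_0)]\le\bigl(n(h-\iota)_++o(1)\bigr)\ln N$.
\item[(ii)] Suppose $h'<\eta'$ and $n>1/(\eta'-h')$. With probability at least $1-N^{-c}$, the true derivation is active and is the only active derivation of $X$, over all topologies and starting symbols.
\item[(iii)] Suppose $h'<1$, and let the tree be complete of depth $k$, where $k>j>1+4/(1-h')$ for an integer $j$. With probability at least $1-N^{-c}$, the true derivation is active and has the following property. Make at most two holes at depth $j$. Then any labeling of the remaining tree by symbols that uses active binary rules and agrees with $\sigma$ at the remaining nodes of depth $k$ has root symbol $\sigma_0$.
\end{itemize}
\end{lemma}

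\begin{proof}
Call a derivation \emph{simple} if its symbols are distinct and its words are distinct. Generate the true derivation from the root. Until a symbol repeats, each row is sampled for the first time, and by symmetry it produces a uniform pair or a uniform word. Together with Lemma~\ref{lem_row}(ii), this shows that the true derivation is simple and active with probability at least $1-N^{-c}$.

Condition on a particular simple true derivation. Call a rule \emph{false}, or a symbol \emph{new}, if it does not occur in this derivation, and call it true otherwise. The rows are still independent, and unused rows keep their law. A used row of length $K$ has density at most $K$ relative to its original law, so it is still overwhelmingly likely to have at most $2K^{\kappa_+}$ active entries. Its $K-1$ unused entries are exchangeable. Thus any bounded number $i$ of them are all active with probability $\Ord(K^{(\kappa_+-1)i})$.

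Consider sets $F$ of bounded size, consisting of $m$ false binary rules and $m'$ false terminal rules whose words occur in $X$, and involving exactly $\nu$ new symbols. There are $\Ord(N^\nu)$ such sets. The expected number of them that are entirely active is therefore
\begin{equation}
 \Ord(N^{E}),\qquad E=\nu-(2-h')m-\eta'm'.
 \label{eq_count}
\end{equation}
Only finitely many triples $(\nu,m,m')$ are involved. Hence, with probability at least $1-N^{-c}$, no active set of the sizes considered below has $E<0$.

Let $F$ be the set of distinct false rules in some derivation of $X$. Every new symbol is the left side of a false rule, so $\nu\le m+m'$. Every new symbol other than the root symbol is a child in a false binary rule, so $\nu\le2m+1$. If the derivation contains a true symbol, this improves to $\nu\le2m$. Indeed, either the root symbol is true, or a topmost true symbol fills one of the $2m$ child positions. In that case we combine the two bounds with weights $\eta'$ and $1-\eta'$:
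\begin{equation}
 E\le\eta'(m+m')+2(1-\eta')m-(2-h')m-\eta'm'=(h'-\eta')m .
 \label{eq_E}
\end{equation}

(i) Each $F$ arises from boundedly many derivations on the given tree. By Eqs.~(\ref{eq_count}) and (\ref{eq_E}), the list of active derivations of $X$ from $\sigma_0$ has expected size $\Ord(N^{n(h'-\eta')_+})$, given a simple true derivation. To describe $\sigma$, first say whether the derivation is simple and active. If it is, give its position in the list, and otherwise give all its symbols. By Jensen's inequality, the average cost is at most $(n(h'-\eta')_++o(1))\ln N$. Let $h'\downarrow h$ and $\eta'\uparrow\iota$.

(ii) Consider an active derivation of $X$. If it contains no true symbol, then $m'=n$ because the words are distinct. Since $m\le n$, we get $E\le1-(\eta'-h')n<0$. If it contains a true symbol and $m\ge1$, then $E<0$ by Eq.~(\ref{eq_E}). If it contains a true symbol and $m=0<m'$, then $\nu=0$ and again $E<0$. So $F$ is empty. A derivation with $n$ leaves that uses only the rules of a simple derivation with $n$ leaves coincides with it.

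(iii) Here $m'=0$, so every relevant active set satisfies $\nu\ge(2-h')m$. In a subtree without holes, every new symbol is the left side of a false rule. Its false rules thus satisfy $\nu\le m$, which forces $m=0$. A true rule is determined by either of its child symbols. By induction from depth $k$ upward, the labeling equals $\sigma$ on every subtree without holes.

For the entire labeling we have $\nu\le m+2$, so $m\le2/(1-h')$. A hole has $j$ proper ancestors. At least $j-1$ of them have a child whose subtree has no hole, and these children carry distinct true symbols. A single false rule can therefore occur at no more than two of these ancestors. Since $j-1>2m$, one of them uses a true rule, and hence carries its own true symbol. Restore the true subtree below such an ancestor of each hole. This gives an active labeling with no holes and an unchanged root, which must equal $\sigma$.
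\end{proof}

\subsection{Case of $p=0$}

We now prove Theorem~\ref{thm_finite}. Write $P^D$ for the channel from the starting symbol to the sentence of depth $D$, so that $P^{D+1}=P^D\circ P^D$.

\emph{Step 1: uniformity in the temperatures.}
The auxiliary exponents above are subject only to strict inequalities. They, and with them all constants, can be kept fixed on a neighborhood of a given point $(x,y)$. Each of (a), (b), and (c) concerns a compact set, so it suffices to treat one such neighborhood.

Take in it a grid of spacing $(\ln N)^{-2}$. By a union bound, with probability tending to one, the conclusions of the applicable lemmas hold at all $\Ord(\ln^4N)$ grid points. For Lemma~\ref{lem_count}(ii) and (iii), this means that the failure probabilities conditional on $g$ are at most $N^{-c}$, as follows from Markov's inequality.

With probability tending to one, we also have $\max|g|=\Ord(\sqrt{\ln N})$. Then the gradients of $\ln M_{ABC}$ and $\ln O_{Aa}$ in $(x,y)$ are $\Ord(\ln N)$. Every weight is thus within a factor $1+\Ord(1/\ln N)$ of its value at a nearby grid point. The law of a derivation of bounded size changes by $o(1)$ in total variation, for every starting symbol, and the active rules do not change. The estimates therefore hold on the whole neighborhood with $o(1)$ in place of $N^{-c}$, provided Lemma~\ref{lem_noise} is used only for bounded trees. This includes Eq.~(\ref{eq_key}), which involves one branching, and Lemma~\ref{lem_mix}, which follows from its statements for depths at most $r$. From here on the grammar is fixed, and no $o(1)$ term depends on $D$.

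\emph{Step 2: weak information dies out.}
Put
\[
 \theta_D=\min_Q\lambda_N(P^D|Q),\qquad
 \Delta_D=\max_{A,A'}\|P_A^D-P_{A'}^D\|,\qquad
 \theta_*=8^{-r}/64,
\]
with $r$ from Lemma~\ref{lem_mix}. We claim that if $\theta_D\le\theta_*$ for a single $D$, then $I(\sigma_0;X)$ and $I(X^L;X^R)$ decay exponentially with the depth.

Decomposing the tree at depth $r$ gives
\begin{equation}
 P_A^{D+r}=\mathbb E\Bigl(\,\bigotimes_{v\text{ of depth }r}P^D_{\sigma_v}\Bigm|\sigma_0=A\Bigr).
 \label{eq_layer}
\end{equation}
Replace the $2^r$ factors one at a time by the minimizing $Q$. Lemma~\ref{lem_mix} yields
\[
 \Delta_{D+r}\le2^{r+2}(\theta_D+o(1))\le4^{-r}/8 .
\]
Now let $d$ be any depth with $\Delta_d\le4^{-r}/8$. Write $P_B^d=\overline P+R_B$, where $\overline P=\avg_BP_B^d$ and $\|R_B\|\le\Delta_d$, and expand the product in Eq.~(\ref{eq_layer}). The term with no factor $R$ does not depend on $A$. By Lemma~\ref{lem_mix}, each term with one factor $R$ changes by $o(1)\Delta_d$ when $A$ changes. The remaining terms have total norm at most $\sum_{i\ge2}(2^r\Delta_d)^i/i!\le4^r\Delta_d^2$. Hence
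\[
 \Delta_{d+r}\le\bigl(o(1)+2\cdot4^r\Delta_d\bigr)\Delta_d\le\Delta_d/2 .
\]
Since $\Delta_{d+1}\le2\Delta_d$ always holds, $\Delta_d$ decays exponentially.

For any prior $\pi$ on the input, put $P_\pi=\sum_B\pi_BP_B^d$. The mutual information between input and output is at most
\[
 \sum_{B,\omega}\pi_B\frac{\bigl(P^d_B(\omega)-P_\pi(\omega)\bigr)^2}{P_\pi(\omega)}
 \le\sum_B\|P_B^d-P_\pi\|\le N\Delta_d ,
\]
because $\pi_B|P_B^d-P_\pi|\le P_\pi$. This bounds $I(\sigma_0;X)$. If $B$ is the symbol of the left child of the root, it also bounds $I(B;X^L)\ge I(X^L;X^R)$. The claim follows.

\emph{Step 3: proof of (a).}
Lemma~\ref{lem_noise} gives $\theta_D=o(1)$ at a bounded depth $D$. Apply Step 2.

\emph{Step 4: proof of (c).}
Choose $h_*<\min\{h,1\}$ and $\ell=\lceil N^{1-h_*/2}\rceil$. Then $(\ell,\ell)$ is admissible and $\ell*\ell=N$. At an arbitrary depth $D$, let $\overline P=\avg_AP_A^D$ and $Z=P^D_{\sigma_0}(X)/\overline P(X)$. We have $\mathbb E\ln Z=I(\sigma_0;X)$ and $\mathbb E(-\ln Z)_+\le\mathbb EZ^{-1}\le1$. The choice $u_A=\min\{P_A^D/\overline P,N/\ell\}$ and Markov's inequality give
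\[
 \lambda_\ell(P^D|\overline P)\le\Pr(Z>N/\ell)\le\frac{I(\sigma_0;X)+1}{\ln(N/\ell)} .
\]
Equation~(\ref{eq_key}) applies to $P^D$ however large $D$ is. Since $I(\sigma_0;X)\le\ln N$, it gives
\[
 \theta_{D+1}\le\frac{4I(\sigma_0;X)}{h_*\ln N}+o(1).
\]
Put $c_0=h_*\theta_*/5$. If $I(\sigma_0;X)<c_0\ln N$ at some depth $D$, then $\theta_{D+1}\le\theta_*$, and Step 2 applies. Finally, take the smallest $c_0$ over a finite cover of $\Lambda$.

\emph{Step 5: proof of (b).}
Choose $h<h'<\eta'<\iota$. We construct estimators of the starting symbol. Let $e_D$ be the error probability at depth $D$ for uniform $\sigma_0$. Take $j$ as in Lemma~\ref{lem_count}(iii), put $k=j+r$, and choose $D_0$ with $2^{D_0}>1/(\eta'-h')$. For $D_0\le D<D_0+k$, output the root symbol of an active derivation of the sentence. By Lemma~\ref{lem_count}(ii), $e_D=o(1)$.

For a sentence of depth $D+k$, first estimate the $2^k$ symbols at depth $k$, each from its own words, using the estimator for depth $D$. Divide these estimates into $2^j$ groups according to their ancestors at depth $j$. Search for an active labeling of the top $k$ layers that has one hole at depth $j$ and agrees with all estimates outside the deleted group. Output its root symbol, or an arbitrary symbol if none exists.

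Suppose the event of Lemma~\ref{lem_count}(iii) holds for the top $k$ layers, and at most one group contains a wrong estimate. Then such a labeling exists, namely the true one with that group deleted. Any labeling found agrees with $\sigma$ at depth $k$ outside at most two groups, so its root symbol is $\sigma_0$.

Given the symbols at depth $j$, the groups are independent. Whatever those symbols are, Lemma~\ref{lem_mix} shows that a group contains an error with probability at most $2^r(e_D+o(1))$. Therefore
\[
 e_{D+k}\le o(1)+4^k\bigl(e_D+o(1)\bigr)^2 .
\]
By induction, $\sup_{D\ge D_0}e_D=o(1)$. Fano's inequality gives $\Phi\ge(1-o(1))\ln N$.

Let $B$ and $C$ be the symbols of the two children of the root. Each is nearly uniform, so $H(B)$ and $H(C)$ are $(1-o(1))\ln N$, while $H(B|X^L)$ and $H(C|X^R)$ are $o(\ln N)$. By Lemma~\ref{lem_row}(iii), $H(B,C)\le\ln N+\max_AH(M_A)\le(1+h+\delta/4)\ln N$. Hence
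\[
 I(X^L;X^R)\ge I(B;C)-H(B|X^L)-H(C|X^R)\ge(1-h-\delta/2)\ln N .
\]
This completes the proof of Theorem~\ref{thm_finite}.

\subsection{Mechanism of the Apparent Crossover}

Theorem~\ref{thm_finite} is consistent with the analyticity proved in Ref.~\cite{NH}, for two reasons.

First, the frequencies of symbols are insensitive to the transition. They are governed by the parent-to-child transition matrix
\[
 W_{BA}=\frac12\sum_C(M_{ABC}+M_{ACB}).
\]
By Lemma~\ref{lem_mix}, its stationary vector is within $N^{-c}$ of uniform in total variation, and its other eigenvalues tend to zero. This holds on both sides of the critical line. In the ordered phase, the starting symbol is encoded jointly in many words, as in an error-correcting code.

Second, no bounded grammar average can show the transition at finite $N$. If $f(M,O)$ is bounded and measurable, then $[f]$ is the integral of a fixed bounded function of the log-weights against a Gaussian density. It is therefore analytic in $(\epsilon_M,\epsilon_O)$. This is the argument of Ref.~\cite{NH}, and it applies even to $f=\Phi$. Most individual grammars have a jump, but its position depends on $g$, and the average is smooth.

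\subsection{Case of $0<p<1$}

We prove Theorem~\ref{thm_parse} by cutting a long derivation into bounded pieces. Fix $k$ and let $n>k$. A \emph{block} is a maximal subtree with at most $k$ leaves, where a subtree consists of a node and all its descendants. The number $n_b$ of blocks is one more than the number of nodes above more than $k$ leaves. In a uniform tree, the expected number of nodes above exactly $i$ leaves is
\[
 \frac{(n-i+1)\Cat_{n-i}\Cat_{i-1}}{\Cat_{n-1}}
 =\Ord\bigl(n^{3/2}i^{-3/2}(n-i+1)^{-1/2}\bigr).
\]
This follows by grafting a tree with $i$ leaves onto a leaf of a tree with $n-i+1$ leaves. Summing over $i>k$ gives
\begin{equation}
 \mathbb E\,n_b=\Ord(n/\sqrt k),
 \label{eq_blocks}
\end{equation}
with an absolute implied constant. The same bound holds for the complete tree, where $n_b\le2n/k$.

The \emph{skeleton} $\Sk$ is obtained by shrinking each block to a leaf marked with its number of words. For a given $n_b$, there are at most $4^{n_b}\binom n{n_b}\le(4en/n_b)^{n_b}$ skeletons. By Eq.~(\ref{eq_blocks}) and Jensen's inequality,
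\[
 H(\Sk)\le\ln n+\Ord\bigl(nk^{-1/2}\ln k\bigr).
\]
Given $\Sk$, the shapes of the blocks are independent and uniform, and they are independent of the symbols at the block roots. By Lemma~\ref{lem_mix}, each of these symbols is nearly uniform, however deep it lies. Below, a block is \emph{small} if it has too few words for Lemma~\ref{lem_count}(ii) or Lemma~\ref{lem_noise}, whichever is being used. The shapes of the small blocks have total entropy $\Ord(n/\sqrt k)$.

Let $1/8<x<x_c$, and choose $h<h'<\eta'<\iota$. By Lemma~\ref{lem_count}(ii), the words of a block that is not small determine its shape, with error probability $o(1)$ on the grammar average. The number of shapes is bounded, so Fano's inequality gives a conditional entropy $o(1)$ per block. Thus
\begin{equation}
 \frac{[H(\Tr|X)]}{n}\le\frac{\ln n}{n}+\Ord\bigl(k^{-1/2}\ln k\bigr)+o(1),
 \label{eq_parse}
\end{equation}
where $o(1)\to0$ as $N\to\infty$ at fixed $k$, uniformly in $n$.

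Let $x>x_c$, and let $Y$ denote the symbols at the block roots. Since $Y$ is independent of $\Tr$ given $\Sk$,
\[
 I(\Tr;X)\le H(\Sk)+I(\Tr;X\,|\,Y,\Sk).
\]
The last term is a sum over blocks, because the blocks are independent given $(Y,\Sk)$. Consider a block that is not small. By Lemmas~\ref{lem_noise} and \ref{lem_mix}, the joint law of its shape, root symbol, and words is within $o(1)$ of a product law. The posterior of its shape is then, on average, within $o(1)$ of the prior. Since the number of shapes is bounded, the block contributes $o(1)$. Hence $[I(\Tr;X)]/n$ is bounded by the right side of Eq.~(\ref{eq_parse}).

In both cases, let $N,n\to\infty$ and then $k\to\infty$. Since $H(\Tr)/n\to\ln4$, Theorem~\ref{thm_parse} follows.

\subsection{The Limit $N\to\infty$}

It remains to prove Theorem~\ref{thm_entropy}. By Lemma~\ref{lem_row}(iii), it is overwhelmingly likely that all rows satisfy $H(M_A)\le(h+\delta)\ln N$ and $H(O_A)\le(t-\eta+\delta)\ln N$. Describing the tree, then the symbols at the leaves, and then the words gives
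\[
 H(X)\le n\ln4+\min\{n,\,1+n(h+\delta)\}\ln N+n(t-\eta+\delta)\ln N .
\]
In addition, $H(X)\le n\ln T$ for every grammar. The positive part of $H(X)/(n\ln N)-s$ therefore tends to zero in mean. It suffices to show
\begin{equation}
 \liminf_{N,n\to\infty}\frac{[H(X)]}{n\ln N}\ge s .
 \label{eq_lower}
\end{equation}

If $x\le1/8$, then $s=t-\eta$. The weights $O$ are independent of $(M,\Tr,\sigma)$, so
\[
 [H(X)]\ge[H(X|\Tr,\sigma)]=n[H(O_A)],
\]
and Lemma~\ref{lem_row}(iii) gives Eq.~(\ref{eq_lower}).

Let $x>1/8$, and first consider a fixed tree with $i\le k$ leaves. By the chain rule, $H(\sigma,X|\sigma_0)$ is the expected sum of the entropies of the rows used. With probability $1-o(1)$, the symbol at a node differs from those of its ancestors. Conditional on such a path, its row has its original law. Thus
\[
 [H(\sigma,X|\sigma_0)]\ge\bigl((i-1)h+i(t-\eta)-o(1)\bigr)\ln N .
\]
Subtracting the bound of Lemma~\ref{lem_count}(i), we obtain
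\begin{equation}
 [H(X|\sigma_0)]\ge(is-h-o(1))\ln N .
 \label{eq_oneblock}
\end{equation}
For a long sentence, conditioning on $\Tr$ and the symbols at the block roots lowers the entropy and makes the blocks independent. The entropy of a block is at most $k\ln T$. By Lemma~\ref{lem_mix}, replacing the law of its root symbol by the uniform law therefore costs $o(\ln N)$ on the grammar average. Equations~(\ref{eq_blocks}) and (\ref{eq_oneblock}) give
\[
 \frac{[H(X)]}{n\ln N}\ge s-\Ord(k^{-1/2})-o(1),
\]
uniformly in $n>k$. Letting $k\to\infty$ last proves Eq.~(\ref{eq_lower}), and with it Theorem~\ref{thm_entropy}.

\section{Conclusion}
\label{sec_conclusion}

A typical random language can undergo a phase transition without context-sensitive rules and without infinitely many symbols. For every sufficiently large finite $N$, most grammars of the RLM pass discontinuously from a phase in which infinitely deep sentences forget their starting symbol to one in which they preserve it. As $N$ grows, the transition concentrates on the line~(\ref{eq_line}). On the same line, sentences become parsable and their entropy falls below that of independent words. The transition precedes the freezing of the rules, so an ordered language can still offer polynomially many choices at each branching.

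Our results have several limits. They give no explicit value of $N$ beyond which the transition is typical, and they do not exclude several jumps within the shrinking critical window. Theorems~\ref{thm_finite} and \ref{thm_parse} are proved for $x>1/8$, which contains the entire critical line but leaves out the frozen regime. The singularity at finite $N$ is established for $p=0$ and for the quantities $\Phi$ and $J$. We do not know whether the entropy per word is itself singular at finite $N$, or whether the parsing transition for $0<p<1$ remains sharp there.

\appendix

\section{Estimates for one row}
\label{app_row}

We prove Lemma~\ref{lem_row}. Put $\xi=\sqrt{2\ln K}$, so that $\beta=\sqrt\alpha\,\xi$.

(i) Here $\alpha<1$. Let $\gamma=(\kappa-\kappa_-)/2$, and define
\[
 \tilde w_j=e^{\beta g_j}/K^{1+\alpha},\qquad
 w_j^\flat=\tilde w_j\,\mathbf 1\{g_j\le\beta+\gamma\xi\}.
\]
Then $[\tilde w_j]=1/K$ and $w_j^\flat\le K^{\alpha-1+2\gamma\sqrt\alpha}\le K^{-\kappa_-}$. A shift of the Gaussian mean gives $[\|\tilde w-w^\flat\|]=\Pr(g_1>\gamma\xi)\le K^{-\gamma^2}$. The variance of $\sum_jw_j^\flat$ is at most $K^{-\kappa_-}$. Since $\|w-\tilde w\|=|1-\sum_j\tilde w_j|$, we get
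\[
 [\|w-w^\flat\|]\le\Bigl[\,\Bigl|1-\sum_jw_j^\flat\Bigr|\,\Bigr]+2K^{-\gamma^2}\le K^{-\kappa_-/2}+3K^{-\gamma^2}.
\]
An entry with $w_j>2K^{-\kappa_-}$ satisfies $w_j\le2|w_j-w_j^\flat|$, which gives the last assertion.

(ii) Let $u=\sqrt{1-\kappa_+}$, so that $0<u<\min\{1,\sqrt\alpha\}$. The Gaussian tail bound gives $\Pr(g_j>u\xi)\le K^{-u^2}$, and Chernoff's inequality bounds the number of active entries.

Put $\phi(u)=1-u^2+2u\sqrt\alpha$. The variables $e^{\beta g_j}\mathbf 1\{g_j\le u\xi\}$ are bounded by $K^{2u\sqrt\alpha}$. Each has mean $e^{\beta^2/2}\Pr(g_1\le u\xi-\beta)\le K^{\phi(u)-1}$. By Chernoff's inequality, their sum exceeds $2K^{\phi(u)}$ with probability at most $\exp(-K^{1-u^2}/3)$.

Now take $u<v<\min\{1,\sqrt\alpha\}$. It is overwhelmingly likely that $K^{1-v^2-o(1)}$ of the $g_j$ exceed $v\xi$, and then $\sum_je^{\beta g_j}\ge K^{\phi(v)-o(1)}$. Since $\phi(v)>\phi(u)$, the inactive mass is at most $K^{-c}$.

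(iii) Part (ii) makes $H(w)\le(\kappa_++o(1))\ln K$ overwhelmingly likely. If $\kappa>0$, part (i) gives $[H(w)]\ge(\kappa_--o(1))\ln K$. Let $\kappa_\pm\to\kappa$, and use $0\le H(w)\le\ln K$.

\section{Loss of memory along a path}
\label{app_mix}

We prove Lemma~\ref{lem_mix}. Along a fixed path from the root, the symbols form a Markov chain whose steps use the left or right marginals of $M$. As in the study of random Markov chains \cite{BCS}, we will expose the chain and its environment together.

Choose $b>0$ with $[\|M_A-M_A^\flat\|]\le N^{-2b}$. Call $A$ \emph{bad} if $\|M_A-M_A^\flat\|>N^{-b}$. This event has probability at most $N^{-b}$, depends only on the Gaussian variables of row $A$, and is invariant under permuting them. With probability at least $1-N^{-b/2}$, at most $N^{1-b/2}$ symbols are bad. Put $k=\lceil2/h_*\rceil$ and $j=\lceil2/b\rceil$. A stretch of $k$ steps is \emph{clean} if none of its steps leaves from a bad symbol. An \emph{error} means a measure of mass at most $N^{-c}$.

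First, assume the conclusion of Lemma~\ref{lem_vector}, and start a stretch from any law $\mu$, so that $N\mu\in V_1$. On symbols that are not bad, replacing $M$ by $M^\flat$ produces an error. Apply Lemma~\ref{lem_vector} with permuted indices, taking $v=\mathbf 1$ and $\ell_2=N$ for the child that is summed out. Up to an error, one such step maps densities in $V_\ell$ to densities in $V_{\ell*N}$, where $\ell*N\ge\min\{N,\ell N^{h_*}/2\}$. Earlier errors are propagated by the true chain and do not grow. After $k$ steps we reach $V_N$. Thus the final law, restricted to the event that the stretch is clean, is at most the uniform law plus an error.

Second, let $G$ be the event that none of the first $j$ consecutive stretches is clean. On $G$, the first $jk$ symbols of the chain include either $j$ distinct bad symbols, or both a bad symbol and a repetition. Start from a fixed $A$ and average over the grammar. Reveal each successive symbol, and then whether it is bad. A symbol visited for the first time is bad with conditional probability at most $N^{-b}$. Before any repetition, the next symbol is conditionally uniform, by the permutation invariance above. So the first repetition occurs at a given step with conditional probability at most $jk/N$. A union bound over the times involved gives
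\[
 [\Pr(G\,|\,\sigma_0=A)]=\Ord(N^{-jb}+N^{-1-b})=\Ord(N^{-2}+N^{-1-b}).
\]
Sum over $A$ and over the $2^{jk}$ paths, and use Markov's inequality. With probability at least $1-N^{-c}$, we have $\Pr(G|\sigma_0=A)\le N^{-c}$ for every $A$ and every path.

Finally, fix a grammar for which all these events and Eq.~(\ref{eq_stat}) hold. Restricted to the event that the $i$th stretch is clean, the law at the end of that stretch is at most uniform plus an error. By Eq.~(\ref{eq_stat}), this remains true at time $jk$. Summing over $i\le j$ and adding the event $G$, we see that the law at time $jk$ is at most $j$ times the uniform law plus an error.

From the uniform law, a stretch is clean with probability at least $1-N^{-c}$, by Eq.~(\ref{eq_stat}) and the bound on the number of bad symbols. Hence stretch $j+1$ is clean with probability at least $1-N^{-c}$. The law at time $r=(j+1)k$ is therefore at most uniform plus an error. As it has total mass one, it is within $N^{-c}$ of uniform.

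For a deeper node, condition on the symbol of its ancestor $r$ layers above. For uniform $\sigma_0$ and depths less than $r$, iterate Eq.~(\ref{eq_stat}).

\end{document}
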